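# A Sharp Lower Bound on Large Deviations of the Top Eigenvalues for Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Coulomb gas rate function of Majumdar and Vergassola for the maximum eigenvalue of Wishart matrices is extremal among covariance matrices of independent, identically distributed samples. The number of samples is proportional to the dimension $N$. Their law is arbitrary, provided that the squared length divided by $N$ has mean one and is uniformly integrable. To leading exponential order, an atypically large maximum eigenvalue is then at least as likely as for Gaussian data. The same holds jointly for any fixed number of top eigenvalues, if no single direction carries a finite fraction of the variance. Equality for the maximum eigenvalue at one point beyond the edge forces the samples to be asymptotically isotropic and of constant length, with the Marchenko–Pastur spectrum. For samples of length $O(\sqrt N)$, we also bound the rate in terms of the limiting spectrum alone.

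---

In principal components analysis (PCA), a large eigenvalue of the sample covariance matrix is read as a signal. Its significance is judged by the chance that a null model produces an eigenvalue of the same size. For Gaussian data, Majumdar and Vergassola [1] computed this chance from the energy needed to pull one charge out of a Coulomb gas. Many null models, however, have discrete, bounded or strongly dependent coordinates, and no Coulomb gas describes their eigenvalues.

Could a well-chosen law of the samples make spurious principal components exponentially rarer than the Gaussian law does? Along a fixed direction this is easy to arrange, since the mean square of $\pm1$ variables does not fluctuate at all. In this Letter we prove that it is impossible for the maximum eigenvalue, as long as the total variance is fixed and is not carried by rare samples.

Let $X$ be an $M\times N$ matrix whose rows are i.i.d. vectors in $\mathbb F^N$, where $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). Throughout, $M/N\to\alpha\in(0,\infty)$. We write
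$$H=\frac1N X^\dagger X=\sum_{i=1}^M v_iv_i^\dagger ,\tag{1}$$
where the $v_i$ are i.i.d. with a law $\mu$ that depends on $N$. The population covariance is $\Gamma=N\int vv^\dagger d\mu$; no centering is required. We denote the operator and trace norms by $\|\cdot\|$ and $\|\cdot\|_1$.

The eigenvalues of $H$ are $\lambda_1\ge\lambda_2\ge\cdots$. If their empirical distribution converges weakly in probability to a deterministic probability measure $\rho$, we call $\rho$ the *sea*. For fixed $n$ and $x_1\ge\dots\ge x_n>0$, we study the event
$$\mathcal E=\{\lambda_1\ge x_1,\dots,\lambda_n\ge x_n\}.$$

For independent standard Gaussian entries, the sea is the Marchenko–Pastur (MP) law [2], with edges $a=(1-\sqrt\alpha)^2$ and $b=(1+\sqrt\alpha)^2$. Moreover,
$$\lim\frac1N\ln P(\mathcal E)=-\beta\sum_{j=1}^n\Phi(x_j),\qquad \Phi(x)=\int_b^x\frac{\sqrt{(z-a)(z-b)}}{2z}\,dz,\tag{2}$$
with $\Phi=0$ below $b$. Here $\Phi(b+x)$ is the function $\Phi_+(x)$ of [1], with $c=1/\alpha$.

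Guionnet and Husson extended (2) to independent sharp sub-Gaussian entries by tilting with spherical integrals [3,4]. Rates for generalized sample covariance matrices were found in [5,6], and the regime $N\ll M$ was studied in [7]. The closest precedent of our inequality concerns Wigner matrices. For i.i.d. sub-Gaussian entries, under further regularity conditions, Cook, Ducatez and Guionnet [8] proved that the rate function never exceeds the Gaussian one. All these works start from independent entries. For arbitrary rows, Mourtada [9] gave a lower bound on the lower tail of the *smallest* eigenvalue, without a sharp exponent.

The only normalization we impose is
$$\int|v|^2d\mu=1,\qquad \lim_{K\to\infty}\sup_N\int_{|v|^2>K}|v|^2d\mu=0.\tag{3}$$
It holds for every law on the unit sphere, and for i.i.d. entries of $X$ with any fixed centered law of variance one.

**Theorem 1.** *Assume (3). If $n\ge2$, assume also that $\|\Gamma\|=o(N)$. Then*
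$$\liminf\frac1N\ln P(\mathcal E)\ \ge\ -\beta\sum_{j=1}^n\Phi(x_j).\tag{4}$$

By (2), this bound is attained. It follows from a finer statement involving only the field that the sea exerts at each threshold. Put
$$\kappa(x)=\int\frac{\lambda}{x-\lambda}\,d\rho(\lambda),\qquad \Psi(\kappa)=\Phi\big((1+\kappa)(1+\alpha/\kappa)\big)\quad(0<\kappa<\sqrt\alpha).\tag{5}$$
We set $\kappa(x)=\infty$ if $\rho((x,\infty))>0$. We extend $\Psi$ continuously to $[0,\infty]$ by $\Psi(0)=\infty$ and $\Psi=0$ on $[\sqrt\alpha,\infty]$. For the MP sea, $\Psi(\kappa(x))=\Phi(x)$.

**Theorem 2.** *Suppose that $|v|^2\le K$ almost surely, with $K$ independent of $N$, and that the sea $\rho$ exists. Then*
$$\liminf\frac1N\ln P(\mathcal E)\ \ge\ -\beta\sum_{j=1}^n\Psi(\kappa(x_j)).\tag{6}$$

**Theorem 3.** *Assume (3), and suppose that $\limsup N^{-1}\ln P(\lambda_1\ge x)\le-\beta\Phi(x)$ for one $x>b$. Then $N^{-1}\|\Gamma-I\|_1\to0$ and $\int\big||v|^2-1\big|\,d\mu\to0$, and the sea exists and is the MP law.*

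Our method is to bias the samples along a random Gaussian direction whose covariance is the mean resolvent of $H$. This bias leaves the sea unperturbed, as in the picture of [1]. We increase its strength until an eigenvalue just crosses the threshold. At that point the likelihood ratio is still bounded by a Gaussian integral, and convexity shows that the Wishart case is the most expensive.

Tilting along a random direction comes from [3]. Restricting the integral over directions, and locating the tilt by continuity, come from [8]. The new steps are the reduction of an arbitrary law to one with a self-averaging resolvent, the tilt adapted to that resolvent, and the comparison with the Wishart cost.

We use two standard inequalities [10]. The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_iE|Y-Y_i|^2$ whenever $Y$ and $Y_i$ are functions of the independent samples and $Y_i$ does not depend on $v_i$. Gaussian concentration states that a real $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2/2\ell^2}$. Constants $C$ never depend on $N$.

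---

We begin by removing the directions in which outliers are cheap. Call the sequence $\mu$ *regular* if, for some $K$,
$$|v|^2\le K\ \text{ a.s.},\qquad\|\Gamma\|\le K,\qquad \omega:=N\sup_{|e|=1}\int|v^\dagger e|^4d\mu\to0.\tag{7}$$
The supremum may be taken over complex $e$ even when $v$ is real, by separating real and imaginary parts. Note that applying a fixed contraction to the samples, or replacing some of them by zero, can only lower each $\lambda_j$.

**Lemma 1.** *Suppose that $|v|^2\le K$ and that $P(\mathcal E)\le e^{-\epsilon_0N}$ along a subsequence, for some $\epsilon_0>0$. Along it, there are deterministic orthogonal projections $\Pi$ of corank $o(N)$ such that the law of $\Pi v$ is regular. If $n=1$ or $\|\Gamma\|=o(N)$, then also $\int|v-\Pi v|^2d\mu\to0$.*

*Proof.* Let $V$ be spanned by the eigenvectors of $EH=(M/N)\Gamma$ with eigenvalue above $4x_1$, and let $d=\dim V$. There is a contraction $T$ onto $V$ such that $\tilde H=THT^\dagger$ has mean $4x_1I_d$. By independence,
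$$\operatorname{Var}\operatorname{tr}\tilde H\le4Kx_1d,\qquad E\operatorname{tr}\tilde H^2\le(16x_1^2+4Kx_1)d.$$
For large $d$, with probability at least $1/2$ we thus have $\operatorname{tr}\tilde H\ge2x_1d$ and $\|\tilde H\|\le C\sqrt d$. This forces $\lambda_n\ge x_1$, since otherwise $\operatorname{tr}\tilde H\le x_1d+nC\sqrt d$. As $P(\mathcal E)\to0$, the dimension $d$ must stay bounded.

Projecting on $V^\perp$ makes $\|\Gamma\|$ bounded and removes at most $d\|\Gamma\|/N$ from $\int|v|^2d\mu$. If $n=1$, then $\|\Gamma\|$ was bounded already. Indeed, for its top eigenvector $e$, the variable $e^\dagger He\le\lambda_1$ has mean $(M/N)\|\Gamma\|$ and variance at most $K$ times that mean. We continue with the projected law.

Put $\delta=N^{-1/4}$, $m=\lceil\ln^2N\rceil$ and $k=\lceil2x_1/\delta^2\rceil$. Call a unit vector $e\in\mathbb F^N$ *heavy* if $\mu(|v^\dagger e|\ge\delta)\ge\delta/N$. Heavy vectors form a compact set, so the choices below can be made measurably.

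Suppose that every subspace of codimension less than $m$ contains a heavy vector. Reveal $m$ batches of $k$ samples in turn, and let $H_l$ be the contribution of batch $l$ to $H$. Having built $\xi_1,\dots,\xi_{l-1}$, choose a heavy $e_l$ orthogonal to them. With conditional probability at least $(\delta/N)^k$, we have $e_l^\dagger H_le_l\ge2x_1$. In that case set
$$\xi_l=H_le_l\big/(e_l^\dagger H_le_l)^{1/2},$$
so that $H_l\ge\xi_l\xi_l^\dagger$ and $|e_l^\dagger\xi_l|^2\ge2x_1$.

If all batches succeed, the Gram determinant of the $\xi_l$ is at least $(2x_1)^m$. Hence $\lambda_1\cdots\lambda_m\ge(2x_1)^m$. Since $\lambda_1\le KM$, the inequality $\lambda_n<x_1$ would give $2^m\le(KM/x_1)^{n-1}$, which fails for large $N$. Therefore $P(\mathcal E)\ge(\delta/N)^{km}=e^{-o(N)}$, a contradiction.

So some subspace of codimension less than $m$ contains no heavy vector. Let $\Pi$ project on its intersection with $V^\perp$. Then $N\int|v^\dagger\Pi e|^4d\mu\le C\delta^2+K^2\delta$ for all unit $e\in\mathbb F^N$. The further loss in $\int|v|^2d\mu$ is at most $Cm/N$. ∎

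For a regular law, matrix elements of functions of $H$ are self-averaging. Let $\mathcal F$ consist of the functions $c_0+c_1\lambda+f_0(\lambda)$ on $[0,\infty)$, where $f_0$ is continuous and vanishes at infinity. Write $H'=H-v_1v_1^\dagger$.

**Lemma 2.** *Let $\mu$ be regular, and let the samples be i.i.d. with law $\chi\mu$. The following hold uniformly over probability densities $\chi,\chi'$ bounded by a given constant.*

(i) *$E_\chi\operatorname{tr}e^H\le CN$.*

(ii) *For $f\in\mathcal F$, we have $E_\chi|e^\dagger(f(H)-E_\chi f(H))e'|^2\to0$ uniformly in unit vectors $e,e'$. The same holds for $f(H')-E_\chi f(H)$.*

(iii) *If $f(\lambda)=\lambda$, or $f(\lambda)=(z-\lambda)^{-1}$ with $z\notin\mathbb R$, then*
$$\|E_\chi f(H)-E_{\chi'}f(H)\|\le C\sqrt{\omega N}\,\|\chi-\chi'\|_{L^2(\mu)}.$$

*Proof.* We have $E_\chi e^{vv^\dagger}\le I+e^KE_\chi vv^\dagger\le(1+C/N)I$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ to one sample at a time, as in [11], gives (i).

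For Hermitian $A$ and $S=(z-A)^{-1}$,
$$(z-A-vv^\dagger)^{-1}-S=\frac{Svv^\dagger S}{1-v^\dagger Sv},\qquad\frac1{1-v^\dagger Sv}=1+v^\dagger(z-A-vv^\dagger)^{-1}v.\tag{8}$$
The last quantity is bounded by $1+K/|\operatorname{Im}z|$. Thus, for $f$ as in (iii), the function $v\mapsto e^\dagger[f(A+vv^\dagger)-f(A)]e'$ has $L^2(\mu)$ norm at most $C\sqrt{\omega/N}$, uniformly in $A$.

Efron–Stein now bounds the variance in (ii) by $C\omega$, and the same increment bound allows us to replace $H$ by $H'$. Changing the law of one sample at a time and using Cauchy–Schwarz gives (iii). Finally, every $f_0$ is a uniform limit of linear combinations of resolvents, which extends (ii) to $\mathcal F$. ∎

By (i) and (ii), every subsequence of a regular sequence has a further subsequence with a sea $\rho$. Along it, $N^{-1}E\operatorname{tr}f(H)\to\int f\,d\rho$ for all continuous $f$ of polynomial growth.

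---

We next describe the field outside the sea. Until the proof of (6) for regular laws is complete, $\mu$ is regular with sea $\rho$. Fix $y>x>0$ with $\rho((x,\infty))=0$, and write $\kappa=\kappa(y)$. For $0\le t\le1/y$, define
$$\hat H=\min(H,x),\quad G_t=(I-t\hat H)^{-1},\quad\Sigma_t=EG_t,\quad\zeta_t(v)=v^\dagger\Sigma_tv.\tag{9}$$
The spectra of $G_t$ and $\Sigma_t$ lie in $[1,y/(y-x)]$. When $t=1/y$, we omit the index and put $\tau(v)=\zeta(v)/y$. Note that $N^{-1}\operatorname{tr}\Sigma\to1+\kappa$.

The next equations are of the type known for mixture models [12]. The quadratic form $\tau(v)$ need not concentrate, so each sample carries its own weight.

**Lemma 3.** *There is $\tau_0<1$ such that $h=1/(1-\min(\tau,\tau_0))$ satisfies*
$$\int|h-1-h\tau|\,d\mu\to0,\tag{10}$$
*and, uniformly over deterministic matrices with $\|B\|\le1$,*
$$\frac1N\operatorname{tr}B(\Sigma-I)=\frac\alpha y\int h\,v^\dagger B\Sigma v\,d\mu+o(1).\tag{11}$$
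*In particular, $\alpha\int(h-1)\,d\mu\to\kappa$.*

*Proof.* Let $t=1/y$, $v=v_1$ and $R=(H-x)_+/(y-x)$, so that $(I-tH)G=I-R$. Define $G'$ and $R'$ in the same way from $H'$. Evaluating $G'(I-tH)G$ in two ways gives
$$G-G'-tG'vv^\dagger G=R'G-G'R.\tag{12}$$
Since the sea lies in $[0,x]$,
$$E|Rv|^2=M^{-1}E\operatorname{tr}R^2H\to0.$$
Since $v$ is independent of $H'$ and $H'\le H$, also
$$E|R'B^\dagger v|^2\le KN^{-1}E\operatorname{tr}R^2\to0.$$

Multiply (12) by $v^\dagger B$ on the left and by $v$ on the right. Conditioning on $v$, Lemma 2(ii) lets us replace $v^\dagger BG'v$ by $v^\dagger B\Sigma v$. With errors in $L^1$, we obtain
$$v^\dagger BGv=(1+w)\,v^\dagger B\Sigma v+o(1),\qquad w=t\,v^\dagger Gv.$$
Here $0\le w\le w_0:=K/(y-x)$. The choice $B=I$ gives $\tau=w/(1+w)+o(1)$. With $\tau_0=w_0/(1+w_0)$, it follows that $h=1+w+o(1)$, which proves (10).

Finally, $G-I=tGH-R$, so $\operatorname{tr}B(\Sigma-I)=tM\,Ev^\dagger BGv+o(N)$. This gives (11). The last assertion is the case $B=I$, combined with (10). ∎

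These equations imply that, at given total variance, the MP sea exerts the weakest field beyond its edge. The inequality is close in spirit to the Blakley–Roy inequality for nonnegative matrices [13].

**Lemma 4.** *If $\int|v|^2d\mu\to\sigma^2>0$, then $\Psi(\kappa(y))\le\Phi(y/\sigma^2)$.*

*Proof.* We may assume $\kappa<\sqrt\alpha$. Let $k_j\ge1$ and $e_j$ be the eigenvalues and eigenvectors of $\Sigma$. The mean of $h$ tends to $h_0=1+\kappa/\alpha$, and that of the $k_j$ tends to $k_0=1+\kappa$. The condition $\kappa^2<\alpha$ says that $1/h_0+1/k_0>1$. Hence there are conjugate exponents $p,q$ with $h_0<q$ and $k_0<p$.

Put $g_p(s)=(s-1)s^{-p}$, and consider the positive measure
$$\nu(dv,j)=\frac\alpha y\,h(v)\,k_j\,|v^\dagger e_j|^2\,\mu(dv).$$
By definition, $\int(hk_j)^{-1}d\nu\to\alpha\sigma^2/y$. By (10), $\int h^{-p}d\nu=\alpha\int g_p(h)\,d\mu+o(1)$. By (11) with $B=\Sigma^{-q}$, $\int k_j^{-q}d\nu=N^{-1}\sum_jg_q(k_j)+o(1)$. Hölder's inequality therefore yields
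$$\frac{\alpha\sigma^2}y\le\Big[\alpha\int g_p(h)\,d\mu\Big]^{1/p}\Big[\frac1N\sum_jg_q(k_j)\Big]^{1/q}+o(1).\tag{13}$$

The function $g_p$ is increasing and strictly concave on $[1,q]$, and decreasing beyond $q$. Its tangent at $h_0$ thus has positive slope and lies above it on all of $[1,\infty)$. The same holds for $g_q$ at $k_0$.

The two brackets are therefore at most $\kappa h_0^{-p}+o(1)$ and $\kappa k_0^{-q}+o(1)$. Hence $\alpha\sigma^2/y\le\kappa/(h_0k_0)$. This means that $\kappa>0$ and $(1+\kappa)(1+\alpha/\kappa)\le y/\sigma^2$. ∎

---

We now define the bias. Let $\mathcal N(\Sigma)$ be the Gaussian law on $\mathbb F^N$ with density
$$(\beta/2\pi)^{\beta N/2}(\det\Sigma)^{-\beta/2}e^{-\beta u^\dagger\Sigma^{-1}u/2},$$
and let $\gamma$ be a standard Gaussian in $\mathbb F$, with $E|\gamma|^2=1$. Fix a cutoff $L$. For a strength $\theta\ge0$, put $t=\min(\theta,1/y)$ and
$$\begin{aligned}\Lambda(\theta,\zeta)&=\frac2\beta\ln E\exp\Big[\frac{\beta\theta}2\min(\zeta|\gamma|^2,L)\Big],\\ \varphi_u(v)&=\exp\Big\{\frac\beta2\Big[\theta\min(|v^\dagger u|^2,L)-\Lambda(\theta,\zeta_t(v))\Big]\Big\}.\end{aligned}\tag{14}$$
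For every $v$, the average of $\varphi_u(v)$ over $u\sim\mathcal N(\Sigma_t)$ equals one.

**Lemma 5.** *Uniformly in $t\in[0,1/y]$,*
$$\frac{E\ln\det G_t-\ln\det\Sigma_t}N\le1-\frac{\operatorname{tr}\Sigma_t}N+\alpha\int\Lambda(t,\zeta_t)\,d\mu+\epsilon_L+o(1),\tag{15}$$
*where $\epsilon_L$ is independent of $N$ and tends to zero as $L\to\infty$.*

*Proof.* Take $\theta=t$ and $Z(u)=\int\varphi_u\,d\mu$. We compare two joint laws of $u$ and the samples. In the first, the samples have law $\mu$, and then $u\sim\mathcal N(G_t)$. In the second, $u\sim\mathcal N(\Sigma_t)$, and then the samples are i.i.d. with law $\varphi_u\mu/Z(u)$.

Under the first law, both $u^\dagger G_t^{-1}u$ and $u^\dagger\Sigma_t^{-1}u$ have mean $N$. Its relative entropy with respect to the second is nonnegative, so
$$\begin{aligned}E\ln\det G_t-\ln\det\Sigma_t\le{}&-t\,E\sum_i\min(|v_i^\dagger u|^2,L)\\&+M\int\Lambda(t,\zeta_t)\,d\mu+\frac{2M}\beta E\ln Z(u),\end{aligned}$$
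with all expectations under the first law.

Given the samples, $v_i^\dagger u$ is Gaussian with bounded variance. Removing the cutoff from the sum thus costs at most $N\epsilon_L$. Without the cutoff,
$$t\,E\sum_i|v_i^\dagger u|^2=t\,E\operatorname{tr}HG_t\ge\operatorname{tr}\Sigma_t-N.$$
For the last term, use $E\ln Z\le\ln EZ$ and
$$EZ=E\int e^{\frac\beta2[\Lambda(t,v^\dagger G_tv)-\Lambda(t,v^\dagger\Sigma_tv)]}\,d\mu(v)\to1.$$
This limit follows from Lemma 2(ii). It is uniform in $t$, because the functions $(1-t\min(\lambda,x))^{-1}$ form a compact family in the uniform norm. ∎

To prove (6) for regular laws, we may assume that $\rho\ne\delta_0$, since otherwise the bound is void. Let $j=1,\dots,r$ be the indices with $\rho((x_j,\infty))=0$. If $r=0$, then $P(\mathcal E)\to1$, so suppose $r\ge1$.

For each $j\le r$, choose $y_j>x_j$ and a strength
$$0\le\theta_j\le\bar\theta_j:=\frac{1+\alpha/\kappa(y_j)}{y_j}.$$
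Build the objects (9) and (14) from $(x_j,y_j,\theta_j)$. Draw $U=(u_1,\dots,u_r)$ independently from the corresponding laws $\mathcal N(\Sigma_t)$, and put
$$\varphi_U=\prod_j\varphi_{u_j},\qquad Z(U)=\int\varphi_U\,d\mu.$$
Given $U$, draw i.i.d. samples from $\varphi_U\mu/Z(U)$. Call the joint law $Q_\theta$.

**Lemma 6.** *Fix $L$. For any sequence of strengths in the above box, the following limits hold in $Q_\theta$-probability.*

(a) *$Z(U)\to1$. Also $M^{-1}\sum_i\psi(v_i)-\int\psi\,d\mu\to0$ for any uniformly bounded sequence of deterministic functions $\psi$.*

(b) *The empirical distribution of the eigenvalues tends to $\rho$.*

(c) *For $f\in\mathcal F$, the variable $Y=N^{-1}u_i^\dagger f(H)u_j$ satisfies $Y-E_{Q_\theta}Y\to0$. Its mean is zero if $i\ne j$.*

*Proof.* The function $\varphi_U$ lies between two positive constants. Write $U$ as a bounded linear image of a standard Gaussian vector $\tilde U\in\mathbb F^{rN}$. Since $\min(|\cdot|^2,L)$ is Lipschitz and $\|\Gamma\|\le K$,
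$$\|\varphi_U-\varphi_{U'}\|_{L^2(\mu)}\le CN^{-1/2}|\tilde U-\tilde U'|.\tag{16}$$
The same bound holds for $\varphi_U/Z(U)$. For bounded real $\psi$, the integral $\int\psi\,(\varphi_U-1)\,d\mu$ is centered, so Gaussian concentration gives
$$Q_\theta\Big(\Big|\int\psi\,(\varphi_U-1)\,d\mu\Big|>\epsilon\Big)\le2e^{-N\epsilon^2/C}.\tag{17}$$
Together with Chebyshev's inequality given $U$, this proves (a).

For (b), we first show that quadratic forms have a small net in $L^2(\mu)$. Consider the linear map $\mathcal T$ sending a complex matrix $B$, with the Frobenius norm, to the function $v^\dagger Bv$ in $L^2(\mu)$. The operator $\mathcal T\mathcal T^*$ has kernel $|v^\dagger v'|^2$. The fourth powers of the singular values of $\mathcal T$ therefore sum to
$$\iint|v^\dagger v'|^4\,d\mu\,d\mu\le K^2\omega/N.$$
Hence at most $K^2\omega N/\epsilon^4=o(N)$ singular values exceed $\epsilon/\sqrt N$.

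If $\|B\|\le1$, its Frobenius norm is at most $\sqrt N$. Then $\mathcal TB$ lies within $\epsilon$ of the ball of radius $K$ in a fixed subspace of dimension $o(N)$. The set $\{\mathcal TB:\|B\|\le1\}$ thus has a $2\epsilon$-net of size $e^{o(N)}$. A union bound in (17) shows that, for every bounded Lipschitz $\psi:\mathbb C\to\mathbb R$,
$$\sup_{\|B\|\le1}\Big|\int\psi(v^\dagger Bv)\Big(\frac{\varphi_U}{Z(U)}-1\Big)d\mu\Big|\to0\quad\text{in probability.}\tag{18}$$

Now fix $z\notin\mathbb R$. Adding $vv^\dagger$ to a Hermitian matrix $A$ changes $\ln|\det(z-A)|$ by $\ln|1-v^\dagger(z-A)^{-1}v|$. By (8), this increment has the form $\psi(v^\dagger Bv)$ with $\|B\|\le1$, for a bounded Lipschitz $\psi$ independent of $A$ and $N$.

Replace the samples one at a time and use (18). The mean of $\ln|\det(z-H)|$ given $U$ then differs from its unbiased mean by $o(N)$, in probability. Its conditional variance is $O(N)$ by Efron–Stein. Therefore
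$$N^{-1}\ln|\det(z-H)|\to\int\ln|z-\lambda|\,d\rho.$$
These potentials determine $\rho$, and Lemma 2(i) supplies tightness and uniform integrability. This proves (b).

For (c), uniform approximation reduces the claim to $f=1$, $f=\lambda$ and resolvents. In these cases $Y$ is bounded in $L^2$. For $f=\lambda$, this follows from $E_{Q_\theta}|v_1^\dagger u_j|^4\le C\int E|v^\dagger u_j|^4d\mu\le C$. It therefore suffices to show that $Y$ is close in probability to some deterministic sequence.

The ball $|\tilde U|^2\le2rN$ has probability tending to one. On it, the variance of $Y$ given $U$ tends to zero by Lemma 2(ii). The conditional mean is $N^{-1}u_i^\dagger E[f(H)\mid U]u_j$, and the matrix $E[f(H)\mid U]$ has bounded norm. By Lemma 2(iii) and (16), this conditional mean has Lipschitz constant $C(\sqrt\omega+N^{-1/2})\to0$ on the ball. Extending it to a Lipschitz function on $\mathbb F^{rN}$ and applying Gaussian concentration proves the claim.

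Finally, $Q_\theta$ is invariant under $u_j\mapsto-u_j$, so the mean vanishes for $i\ne j$. ∎

**Proof of (6) for regular laws.** We work along a subsequence realizing the lower limit, so further subsequences may be extracted freely. The index $j$ is dropped when only one threshold is involved.

We may assume that the law of $\tau(v)$ converges for each $j$, and we denote averages over its limit by $\langle\cdot\rangle$. By Lemma 3, the limit is supported in $[0,\tau_0]$, and $w=\tau/(1-\tau)$ satisfies $\alpha\langle w\rangle=\kappa$. Define
$$A_L(s)=\alpha\langle\Lambda(s/y,y\tau)\rangle.$$
This function is convex and vanishes at $s=0$. As $L\to\infty$, it increases to $A(s)=-\alpha\langle\ln[(1-s\tau)_+]\rangle$, and $A(1)<\infty$. Since $(1-s\tau)/(1-\tau)=1-(s-1)w$, Jensen's inequality gives
$$A(s)-A(1)\ge-\alpha\ln\Big(1-\frac{(s-1)\kappa}\alpha\Big),\qquad1\le s\le\bar s:=1+\frac\alpha\kappa.\tag{19}$$
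In particular, $A(\bar s)=\infty$.

*Choice of the strengths.* Consider the continuous functions
$$m_j(\theta)=N^{-1}E_{Q_\theta}\,u_j^\dagger(H-x_j)_+u_j.$$
On the face $\theta_j=0$, the vector $u_j$ is standard and independent of $H$. There $m_j=N^{-1}E_{Q_\theta}\operatorname{tr}(H-x_j)_+\to0$, by Lemmas 6(b) and 2(i).

On the face $\theta_j=\bar\theta_j=\bar s/y$, we use
$$u^\dagger(H-x)_+u\ge\sum_i\min(|v_i^\dagger u|^2,L)-x|u|^2.$$
The average of $\min(|v^\dagger u|^2,L)\,\varphi_U(v)$ over $U$ is $\partial_\theta\Lambda(\bar\theta,\zeta(v))$. Since $Z(U)\to1$ and $A_L$ is convex,
$$m_j\ge yA_L'(\bar s)-x(1+\kappa)+o(1)\ge\frac{yA_L(\bar s)}{\bar s}-x(1+\kappa)+o(1).$$
For every sufficiently large $L$, this exceeds one for large $N$. Both face estimates are uniform, since Lemma 6 allows arbitrary sequences of strengths.

Fix $0<\delta<1$. The Poincaré–Miranda theorem [14] states that if continuous functions $m_j$ on a box are below $\delta$ on the $j$th lower face and above $\delta$ on the $j$th upper face, then they all equal $\delta$ at some point. For large $N$, choose such a point $\theta$.

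By Lemma 6(c), applied to $f(\lambda)=\sqrt{(\lambda-x_i)_+(\lambda-x_j)_+}\in\mathcal F$, the Gram matrix of the vectors
$$N^{-1/2}(H-x_j)_+^{1/2}u_j,\qquad j\le r,$$
tends to $\delta I$. With high probability, the first $j$ of them are therefore linearly independent. They lie in the spectral subspace of $H$ above $x_j$, so $\lambda_j\ge x_j$. For $j>r$, the same inequality follows from Lemma 6(b). Thus $Q_\theta(\mathcal E)\to1$.

*Cost of the bias.* Let $\mathcal G$ be the event that $\mathcal E$ holds, that $Z(U)\ge e^{-\delta}$, and that for every $j\le r$,
$$\begin{gathered}u^\dagger\Sigma_t^{-1}u\ge N-\delta N,\qquad|u|^2\le\operatorname{tr}\Sigma_t+\delta N,\qquad u^\dagger Hu\le u^\dagger\hat Hu+2\delta N,\\ \sum_i\Lambda(\theta,\zeta_t(v_i))\ge\alpha N\!\int\!\Lambda(\theta,\zeta_t)\,d\mu-\delta N,\qquad\ln\det G_t\le E\ln\det G_t+\delta N.\end{gathered}$$
The last expectation is unbiased. By Gaussian concentration, Lemma 6 and the choice $m_j=\delta$, we have $Q_\theta(\mathcal G)\to1$.

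Put $s=\max(1,\theta y)$, so that $\theta=st$ and $\theta\hat H=s(I-G_t^{-1})$. On $\mathcal G$, the density of $u$ times $\prod_i\varphi_u(v_i)$ is at most
$$\Big(\frac\beta{2\pi}\Big)^{\frac{\beta N}2}e^{-\frac{\beta s}2u^\dagger G_t^{-1}u}\exp\Big\{\frac\beta2\Big[s\operatorname{tr}\Sigma_t-N-\ln\det\Sigma_t-\alpha N\!\int\!\Lambda(\theta,\zeta_t)\,d\mu+C\delta N\Big]\Big\},$$
with $C$ independent of $\delta$. For fixed samples, the first two factors integrate over $u$ to $\det(G_t/s)^{\beta/2}$.

By the last condition in $\mathcal G$ and Lemma 5, integration over $u$ therefore contributes at most $\exp\{\frac{\beta N}2[J+\epsilon_L+C\delta+o(1)]\}$, where
$$J=(s-1)\frac{\operatorname{tr}\Sigma_t}N-\ln s-\alpha\int[\Lambda(st,\zeta_t)-\Lambda(t,\zeta_t)]\,d\mu.$$
If $s=1$, then $J=0$. Otherwise $t=1/y$. In both cases $J\le\max_{[1,\bar s]}F_L+o(1)$, with
$$F_L(s)=(s-1)(1+\kappa)-\ln s-A_L(s)+A(1).$$
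Integrating all the $u_j$ first and the samples last, we obtain
$$Q_\theta(\mathcal G)\le P(\mathcal E)\exp\Big\{\delta M+\frac{\beta N}2\sum_{j\le r}\big[\max F_{j,L}+\epsilon_L+C\delta+o(1)\big]\Big\}.\tag{20}$$

*Identification of the rate.* The continuous functions $F_L$ decrease with $L$ on a compact interval, so their maxima converge to the maximum of their limit. By (19), that limit is at most
$$\begin{aligned}F(s)&=(s-1)(1+\kappa)-\ln s+\alpha\ln\Big(1-\frac{(s-1)\kappa}\alpha\Big)\\&=\int_{\eta_0}^{s\eta_0}\Big(z-\frac1\eta-\frac\alpha{1-\eta}\Big)d\eta,\end{aligned}$$
where $z=(1+\kappa)(1+\alpha/\kappa)$ and $\eta_0=\kappa/(\alpha+\kappa)$. The integrand is concave on $(0,1)$, with zeros at $\eta_0$ and $\eta_1=1/(1+\kappa)$.

If $\kappa\ge\sqrt\alpha$, then $\eta_1\le\eta_0$ and $\max F=0$. Otherwise $\max F$ is the integral between the two zeros. As a function of $z$, this integral vanishes at $z=b$ and has derivative
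$$\eta_1-\eta_0=\frac{\sqrt{(z-a)(z-b)}}z.$$
It thus equals $2\Phi(z)$, and in both cases $\max F=2\Psi(\kappa)$.

In (20), let $N\to\infty$, then $\delta\to0$, then $L\to\infty$. Finally let $y_j\downarrow x_j$, so that $\kappa(y_j)\uparrow\kappa(x_j)$. This gives (6). ∎

---

It remains to remove the regularity assumption and to examine the case of equality.

**Proof of Theorem 2.** Take a subsequence realizing the lower limit. If that limit is zero, there is nothing to prove. Otherwise Lemma 1 applies. The projection changes $H$ by a matrix of rank $o(N)$, so it preserves the sea. It can only decrease $P(\mathcal E)$, so (6) for the projected law implies the claim. ∎

**Proof of Theorem 1.** Again take a subsequence realizing the lower limit, which we may assume negative. Replace $v$ by zero when $|v|^2>K$. This lowers both $H$ and $\Gamma$. Apply Lemma 1, and extract a subsequence along which the resulting regular law has a sea and $\int|v|^2d\mu\to\sigma_K^2$. By (3) and the last assertion of Lemma 1, $\sigma_K^2\to1$ as $K\to\infty$.

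If the sea lies in $[0,x_j]$, Lemma 4 with $y\downarrow x_j$ gives $\Psi(\kappa(x_j))\le\Phi(x_j/\sigma_K^2)$. Otherwise the left side is zero. By (6), the lower limit is at least $-\beta\sum_j\Phi(x_j/\sigma_K^2)$. Let $K\to\infty$. ∎

**Proof of Theorem 3.** We have $\mu(|v|^2\ge x)\le P(\lambda_1\ge x)\to0$. By (3), truncation at $|v|^2=x$ changes $v$ by $o(1)$ in $L^2$, and so does the projection of Lemma 1. These changes preserve the tail hypothesis. They alter $\Gamma$ and, on average, $H$ by $o(N)$ in trace norm, so they do not affect the conclusions. Arguing along subsequences, we may thus assume that $\mu$ is regular, with a sea and with $\sigma=1$.

By (6), $\Psi(\kappa(x))\ge\Phi(x)>0$. Hence the sea lies in $[0,x]$ and $\kappa(x)<\sqrt\alpha$. Lemma 4 gives the opposite inequality, so
$$(1+\kappa(x))(1+\alpha/\kappa(x))=x.$$
Choose $p,q$ as in Lemma 4 for $\kappa(x)$. They are also admissible for every $\kappa(y)$ with $y>x$.

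Call a quantity *negligible* if it vanishes when $N\to\infty$ and then $y\downarrow x$. In this limit, the left side of (13) meets the upper bound given by the two tangents. The mean gaps between $g_p,g_q$ and their tangents are therefore negligible.

Each gap is positive away from the point of tangency and grows linearly at infinity, uniformly for $y$ near $x$. It follows that $\int|h-h_0|\,d\mu$ and $N^{-1}\|\Sigma-k_0I\|_1$ are negligible.

Now divide (10) by $h$, and replace $B$ by $B\Sigma^{-1}$ in (11). This gives
$$1-\frac1h=\frac{v^\dagger\Sigma v}y+o(1),\qquad I-\Sigma^{-1}=\frac{\alpha N}y\int h\,vv^\dagger d\mu+o(1),\tag{21}$$
in $L^1(\mu)$ and in the norm $N^{-1}\|\cdot\|_1$, respectively. For any constants $h_*,k_*$, regularity gives
$$\begin{aligned}\int|v^\dagger(\Sigma-k_*I)v|\,d\mu&\le\frac KN\|\Sigma-k_*I\|_1,\\ \Big\|\int(h-h_*)vv^\dagger d\mu\Big\|_1&\le K\int|h-h_*|\,d\mu.\end{aligned}\tag{22}$$
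Taking $(h_*,k_*)=(h_0,k_0)$ shows that, up to negligible errors, $|v|^2$ is constant and $\Gamma$ is scalar. Both constants tend to one because $\sigma=1$. Since $|v|^2$ and $\Gamma$ do not depend on $y$, the first two conclusions follow.

To identify the sea, take $y$ large. Let $g$ be the MP Stieltjes transform at $y$, which satisfies $y=1/g+\alpha/(1-g)$. Then $k_*=yg$ and $h_*=1/(1-g)$ satisfy
$$1-1/h_*=k_*/y,\qquad1-1/k_*=\alpha h_*/y.$$
For large $y$, the quantities $h,h_*,k_*$ and the eigenvalues of $\Sigma$ all lie in $[1,2]$. Put $D_h=\int|h-h_*|\,d\mu$ and $D_k=N^{-1}\|\Sigma-k_*I\|_1$. By (21), (22) and the first two conclusions,
$$D_h\le\frac{4K}yD_k+o(1),\qquad D_k\le\frac{4\alpha K}yD_h+o(1).$$
Thus $D_k\to0$ for all large $y$. The Stieltjes transforms of $\rho$ and of the MP law then agree on a half-line, so the two measures coincide. ∎

Simple examples show the role of each hypothesis in Theorem 1. Without uniform integrability, the variance can be placed on an event of probability $e^{-N^2}$, and then $P(\lambda_1>0)\le Me^{-N^2}$. Without the condition on $\Gamma$, one can take $v=\pm e_1$, for which $\lambda_2=0$. Without independence, one can condition a Wishart matrix on $\lambda_1\le b+\epsilon$. This keeps the rows exchangeable and changes their joint law by $o(1)$ in total variation, yet it removes the tail beyond $b+\epsilon$.

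The extremality is also special to the right tail. For $0<x<b$, the Gaussian probability of $\lambda_1\le x$ decays exponentially in $N^2$ [15]. For $\pm1$ entries, $\operatorname{tr}H=M$, so this probability is eventually zero when $x<\alpha$. For samples that vanish with probability $1/N$, it is at least $N^{-M}$. On the left, the Gaussian law is therefore extremal in neither direction.

To summarize, the energy of a charge pulled out of the MP sea bounds the cost of a spurious principal component for all i.i.d. samples satisfying (3), whether or not their eigenvalues form a Coulomb gas. To leading exponential order, the Wishart significance level is the smallest that such a null model can assign to a large maximum eigenvalue. Our joint bounds concern a fixed number $n$ of eigenvalues. We leave open whether they persist throughout the range $n\ll N$ considered in [1].

---

[1] S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. **102**, 060601 (2009).

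[2] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[3] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[4] A. Guionnet and J. Husson, *Asymptotics of k dimensional spherical integrals and applications*, arXiv:2101.01983.

[5] A. Maillard, *Large deviations of extreme eigenvalues of generalized sample covariance matrices*, arXiv:2008.09496.

[6] J. Husson and B. McKenna, *Large deviations for the largest eigenvalue of generalized sample covariance matrices*, arXiv:2302.02847.

[7] A. Fey, R. van der Hofstad and M. J. Klok, *Large deviations for eigenvalues of sample covariance matrices, with applications to mobile communication systems*, arXiv:0712.3650.

[8] N. A. Cook, R. Ducatez and A. Guionnet, *Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices*, arXiv:2302.14823.

[9] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, arXiv:1912.10754.

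[10] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[11] R. Ahlswede and A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002).

[12] C. Louart and R. Couillet, *Concentration of measure and large random matrices with an application to sample covariance matrices*, arXiv:1805.08295.

[13] G. R. Blakley and P. Roy, Proc. Amer. Math. Soc. **16**, 1244 (1965).

[14] W. Kulpa, Amer. Math. Monthly **104**, 545 (1997).

[15] P. Vivo, S. N. Majumdar and O. Bohigas, J. Phys. A **40**, 4317 (2007).
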